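# Transitions toward Quantum Chaos to All Orders: from Poisson to Gauss for Every Dyson Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spectrum without correlations is perturbed by a Gaussian random matrix of strength $\lambda$, measured in mean level spacings. For a general Dyson index $\beta>0$, the perturbation is defined by Dyson's Brownian motion. We prove that, in the limit of infinitely many levels, all $k$-level correlation functions have a complete asymptotic expansion in powers of $1/\lambda^2$ when tested against smooth functions of compact support. Each coefficient arises from the Wigner-Dyson $k$-level function by a differential operator, built from the generators of changes of the energy scale and independent of $k$. The orders $\lambda^{-2}$ and $\lambda^{-4}$ are given in closed form. The result follows from an expansion for a single initial spectrum, which requires a short energy average, a cutoff on atypical spectra, and a nearly constant initial Green function on the scale of the spreading width. Symmetry breaking and equidistant initial levels are covered as well.

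## 1 Introduction

When a regular quantum system is perturbed, its level statistics move from the Poisson form toward the Wigner-Dyson form. The standard model adds a Gaussian random matrix to a regular Hamiltonian [1, 2, 3]. On the unfolded scale it has a single parameter $\lambda$. Its beginning, at small $\lambda$, is accessible to perturbation theory [4, 5]. Its end is harder, because a large number of levels, of order $\lambda^2$, is mixed.

Guhr [3] described the transition from an arbitrary initial condition as a diffusion, with the Gaussian ensembles as stationary solutions. For broken time reversal invariance, $\beta=2$, he obtained integral representations of all correlations. Further exact formulae and large $\lambda$ approximations for $\beta=2$ are found in Refs. [6, 7, 8]. The group integral behind these results has no equally simple counterpart for $\beta=1$ and $\beta=4$. Integral representations exist for $\beta=1$ [9, 10], but they are difficult to evaluate, and these two classes are mostly studied numerically [11]. On the rigorous side, convergence to Wigner-Dyson statistics is known when $\lambda$ grows like a power of the matrix dimension [12, 13], and sharp relaxation estimates are known for Wigner matrices [14]. These results bound the deviation from the limit without computing it.

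In this work, we compute the deviation to all orders, for all $k$ and all $\beta>0$. The series contains only integer powers of $1/\lambda^2$. It also contains no new special functions: every term is a differential operator applied to the correlation function of the pure ensemble. The first term has the form that Kravtsov and Mirlin [15] found for weakly disordered metals, and that Forrester and Shen [16] found for finite circular ensembles. We know of no earlier complete expansion of the transition for $\beta\neq2$.

The main new step is a reduction of the number of variables. The local statistics depend smoothly on each initial level, and they are symmetric in all of them. We show that this forces them to depend only on a few collective variables, up to errors smaller than every power. These variables can be treated perturbatively. We borrow the recursive construction of Refs. [10, 17], the method of characteristics [18, 19], and the iteration of loop equations [20].

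The model and the results are stated in Section 2. The reduction is carried out in Section 3, and Section 4 follows the collective variables through the diffusion. Section 5 determines the coefficients from the stationary equations. Section 6 treats the Poisson case, and Section 7 contains a discussion. Four calculations are deferred to the Appendix.

## 2 Transitions toward the Gaussian Ensembles

Section 2.1 defines the transition, and Section 2.2 collects the facts we use about the pure ensembles. The theorems follow in Section 2.3.

### 2.1 Transition Ensemble

Let $H=H^{(0)}+\alpha H^{(1)}$, where the Gaussian matrix $H^{(1)}$ has diagonal variance $1/\beta$ and off-diagonal mean square $1/2$. We measure energies in units of the mean level spacing $D$ and put
$$\lambda=\alpha/D,\qquad t=\lambda^2/2,\qquad c=\frac1{\pi^2\lambda^2},\qquad q=\frac1\beta-\frac12 .$$
The unfolded levels of $H$ have the law of the solution $X(t)$ of
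$$dX_i=\sqrt{2/\beta}\,dB_i+\sum_{j\ne i}\frac{dt}{X_i-X_j},\tag{2.1}$$
started at the unfolded spectrum $x$ of $H^{(0)}$. This equation is well posed for every $\beta>0$ [21] and defines the model in general.

For $z$ in the upper half plane $\mathbb H$, we write
$$m_x(z)=\sum_i\frac1{x_i-z},\qquad f_x=m_x-i\pi .$$
The $k$-level correlation function $X_k$ is defined by $\mathbb EF=\int\psi X_k$, where
$$F(x)=\sum_{i_1,\dots,i_k\ \text{distinct}}\psi(x_{i_1},\dots,x_{i_k}),\qquad \psi\in C_c^\infty(\mathbb R^k).\tag{2.2}$$
For any observable $F$ we set $u_t^F(x)=\mathbb E_xF(X(t))$.

A sequence of random finite spectra $x^{(N)}$ is called a *stationary initial condition* if the following holds for some real $a$. The functions $f_{x^{(N)}}-a$ converge in law, locally uniformly on $\mathbb H$, to a function $f$. The law of $f$ is invariant under real translations, and for some $\gamma>0$,
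$$\|f(i\eta)\|_{L^p}\le C_p\,\eta^{-\gamma}\qquad(\eta\ge1,\ p<\infty).\tag{2.3}$$
We denote by $\mathbb E_\lambda$ the expectation in any limit in law of $X(t)$ along a subsequence $N\to\infty$. Such limits exist for large $\lambda$, see Section 5.3, and our results hold for all of them.

In the *Poisson case*, the levels of $H^{(0)}$ are independent, with a common density that is positive and Hölder continuous at the energy under consideration. Then $f$ is the integral of $1/(y-z)$ against a compensated Poisson process of unit density, and $\gamma=1/2$.

### 2.2 Pure Ensembles

Start Eq. (2.1) with $N$ levels at the origin and run it to the time $T=N/\pi^2$. This gives the Gaussian $\beta$-ensemble with unit density at its center. Brackets $\langle\cdot\rangle$ denote expectations in this ensemble as $N\to\infty$. Error bounds for brackets refer to upper limits. We use two published results.

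* The levels converge to the translation invariant process $\mathrm{Sine}_\beta$ [22]. Its correlation functions $X_k^\beta$ are the Wigner-Dyson ones for $\beta=1,2,4$.
* One has $\langle|f(z)|^p\rangle\le C_p(\operatorname{Im}z)^{-p}$ for all $p$ [23, Theorem 1.1].

The second bound fixes the two constants in the Nevanlinna representation of any limit of $m$. The limit is therefore determined by its poles, and the pure ensemble is a stationary initial condition with $\gamma=1$.

Infinitesimal changes of the energy scale are generated by
$$\ell_n=\sum_i x_i^{\,n+1}\frac{\partial}{\partial x_i},\qquad n\ge-1 .$$
These operators preserve the class (2.2). Let $\mathcal W$ be the algebra of polynomials in $\ell_0,\ell_1,\ell_2,\dots$ with constant coefficients. Finally, let
$$\Phi(\rho)=\langle F(\cdot/\rho)\rangle$$
be the expectation of $F$ in the pure ensemble of density $\rho$. Derivatives of $\Phi$ are taken at $\rho=1$.

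### 2.3 Results

**Theorem 1.** *Let $\beta>0$. There are $W_1,W_2,\ldots\in\mathcal W$, depending only on $\beta$, such that in the Poisson case, for every $F$ of the form (2.2) and every $M$,*
$$\mathbb E_\lambda F=\langle F\rangle+\sum_{j=1}^{M-1}c^{\,j}\langle W_jF\rangle+O(\lambda^{-2M})\qquad(\lambda\to\infty).\tag{2.4}$$
*The first two coefficients are*
$$\langle W_1F\rangle=\frac12\Phi'',\qquad \langle W_2F\rangle=\frac34\Big(1-\frac2\beta\Big)\Phi''-\frac14\Phi'''+\frac18\Phi''''.\tag{2.5}$$

Thus $X_k\sim X_k^\beta+\sum_jc^jW_j^\dagger X_k^\beta$ in the sense of distributions.

The underlying result concerns one initial spectrum. That spectrum enters only through the numbers
$$A_j=\frac{t^j}{j!}\,f_x^{(j)}(i\pi t),\qquad j\ge0.\tag{2.6}$$
Here $\pi t$ is half the spreading width. We write $A^\kappa$ for a monomial of degree $|\kappa|$ in the $A_j$ and $\bar A_j$.

A single spectrum is not translation invariant, so we average over an energy window $b=t^\delta$. We also cut off atypical spectra. Put $\eta_0=b^{1/k}$ and
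$$F_0(x)=F(x)\,\chi_0\big(f_x(i\eta_0)\big),\qquad F^\flat(x)=\int\chi(y)\,F_0(x-by)\,dy .\tag{2.7}$$
The smooth function $\chi_0$ equals one on $|z|\le1/2$ and vanishes on $|z|\geq1$. The smooth function $\chi$ is supported in $[-1,1]$, has integral one, and has vanishing moments of orders $1,\dots,L$. Since at most $C\eta_0\operatorname{Im}m_x(i\eta_0)$ levels lie in a fixed interval, $|F_0|\le Cb$.

**Theorem 2.** *Fix $\beta>0$, $0<\gamma<1$ and $M$. There is an $L$ such that, for every sufficiently small $\delta>0$, there is a finite family $W_{\kappa,n}\in\mathcal W$, with $n\ge0$ and independent of $k$ and $F$, for which*
$$u_t^{F^\flat}(x)=\sum_{\kappa,n}t^{-n}A^\kappa\,\langle W_{\kappa,n}F\rangle+O(t^{-M})\qquad(t\to\infty).\tag{2.8}$$
*This holds uniformly over all finite spectra $x$, with any number of levels, that satisfy $|f_x|\le t^{-\gamma}$ on the disc $B_t=\{|z-i\pi t|\le t\}$.*

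**Theorem 3.** *For every stationary initial condition and every $M$,*
$$\mathbb E_\lambda F=\sum_{\kappa,n}t^{-n}\,\mathbb E[A^\kappa]\,\langle W_{\kappa,n}F\rangle+O(t^{-M}).\tag{2.9}$$
*Here the $A_j$ are formed from the limit $f$, and the operators are those of Theorem 2 for an exponent smaller than the one in Eq. (2.3). No cutoff or energy average is needed.*

## 3 Reduction to Collective Variables

In Section 3.1, we show that the expectation of $F_0$ is smooth in each initial level. Section 3.2 deduces that only a few symmetric combinations of the levels matter. One of them is a phase, which the energy average removes in Section 3.3.

We put $K=\lceil b^{10}\rceil$ and consider a time $s$ with $K^{50}\le s\le t$. A quantity is *negligible* if it is $O(t^{-p})$ for every $p$. Constants may depend on $\beta,\psi,\delta,\chi$, but never on the number of levels.

### 3.1 Adding One Level

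Let $y_j$ be the levels at time $s$ that grow from a spectrum $x$. Then the levels $y_j'$ that grow from $x\cup\{h\}$ have the law of the zeros of
$$R(z)=z-h-\sqrt{2s/\beta}\;g+s\sum_j\frac{v_j}{y_j-z}.\tag{3.1}$$
Here $g$ is standard normal, the $\beta v_j$ are $\chi^2$ variables with $\beta$ degrees of freedom, and these are independent of each other and of $y$. For $\beta=1,2,4$ this is the Schur complement formula. For all $\beta>0$ it is the recursive construction in Ref. [17], which is equivalent to the recursion for matrix Bessel functions in Ref. [10].

We describe each initial level by an angle, $h=-s\cot(\vartheta/2)$, that is, $e^{i\vartheta}=(h-is)/(h+is)$. The value $\vartheta=0$ means that the level is absent. Write $u(\vartheta_1,\vartheta_2,\dots)=u_s^{F_0}(x)$.

**Lemma 4.** *The function $u$ is smooth on the torus. Each of its partial derivatives of order $n\ge1$ is bounded by $C_nb^{5n}$.*

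*Proof.* Put $\sigma=(R+h)/s$. This function maps $\mathbb H$ to itself and does not depend on $h$. We have
$$m_{y'}(z)=m_y(z)-\frac{R'(z)}{R(z)}=m_y(z)-\frac{\sigma'(z)\sin(\vartheta/2)}{\cos(\vartheta/2)+\sigma(z)\sin(\vartheta/2)} .\tag{3.2}$$
The right side is smooth and periodic in $\vartheta$ and equals $m_y$ at $\vartheta=0$. By the Schwarz-Pick lemma, $|R'/R|\le1/\operatorname{Im}z$. Hence $F_0(y')$ vanishes for all $\vartheta$ unless $|f_y(i\eta_0)|\le2$. We condition on such a $y$.

Let $E(z)=(1+|\sigma(z)|^2)/\operatorname{Im}\sigma(z)$. Since $\sum_j|y_j-i\eta_0|^{-2}\le6/\eta_0$, the difference $\sigma(i\eta_0)-m_y(i\eta_0)$ is $O(\eta_0^{-1/2})$ in every $L^p$. Moreover, $\operatorname{Im}\sigma(i\eta_0)\ge\eta_0/s$ always, and $s$ is bounded by a power of $\eta_0$. Therefore all moments of $E_0=E(i\eta_0)$ are bounded. The Schwarz-Pick lemma gives $E(z)\le CE_0\eta_0/\operatorname{Im}z$ on bounded sets.

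The denominator in Eq. (3.2) has modulus at least $\operatorname{Im}\sigma/\sqrt{1+|\sigma|^2}$, and $|\sigma'|\le\operatorname{Im}\sigma/\operatorname{Im}z$. Thus
$$|\partial_\vartheta^nm_{y'}(z)|\le C_nE(z)^{n+1}/\operatorname{Im}z\qquad(n\ge1).$$
For $\phi\in C_c^\infty(\mathbb R)$, the Helffer-Sjöstrand formula expresses $\sum_j\phi(y'_j)$ as an integral of $m_{y'}$ against a kernel of size $(\operatorname{Im}z)^{n+2}$. The $n$-th derivative of this sum is therefore at most $C_n(E_0\eta_0)^{n+1}\|\phi\|_{C^{n+3}}$. The sum itself is $O(\eta_0)$.

By inclusion and exclusion and a Fourier expansion of $\psi$, the observable $F$ is a rapidly convergent sum of products of at most $k$ such sums. Taking expectations gives $|\partial_{\vartheta_i}^nu|\le C_nb^{1+2n}$ for each $i$, whatever the other angles are.

Now regard $u$ as a function of any $n$ angles. Its Fourier coefficient with frequency $\nu$ is at most $C_pb(1+|\nu|/b^2)^{-p}$ for every $p$. Summation bounds the mixed derivatives of order $n$ by $C_nb^{1+4n}$. ∎

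### 3.2 Symmetric Functions of Many Levels

Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $K$, with the product $(S,V)=\int_0^{2\pi}SV$. We define the collective variable $P\in\mathcal T$ by
$$(P,S)=\sum_i\int_0^{\vartheta_i}S(\vartheta)\,d\vartheta\qquad\text{for all }S\in\mathcal T .$$
Its constant term $P_0=\sum_i\vartheta_i/2\pi$ is defined modulo integers. Its other Fourier coefficients are $p_j/(-2\pi ij)$, where for $j\ge1$
$$p_j=\sum_i(e^{-ij\vartheta_i}-1)=\frac1{2\pi i}\oint_{\mathcal C}\Big[\Big(\frac{z+is}{z-is}\Big)^j-1\Big]m_x(z)\,dz .\tag{3.3}$$
The contour $\mathcal C$ is the circle $|z-is|=(1-1/K)|z+is|$, of length $O(sK)$. The constant function $m=i\pi$ gives $p_j=-2\pi js$.

**Proposition 5.** *There is a function $\Psi$ on $\mathcal T/\mathbb Z$ with $\|\nabla^n\Psi\|\le C_nK^{n+1}$, $n\ge0$, such that $u_s^{F_0}(x)-\Psi(P(x))$ is negligible whenever $|f_x|\le K^{-5}$ on $\mathcal C$.*

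*Proof. Step 1: the gradient of $u$ is almost a trigonometric polynomial.* Consider a configuration with more than $2K$ distinct angles, and include the angle $0$. By symmetry, $\partial_iu=g(\vartheta_i)$ for a function $g$ on the set of angles.

The $n$-th divided difference of $g$ at $n+1$ distinct angles is obtained from one first derivative of $u$ by applying $n$ operators of the form $(1-\tau_{ij})/(\vartheta_i-\vartheta_j)$. Here $\tau_{ij}$ exchanges two variables. Each such operator is an average of $\partial_i-\partial_j$ along a segment. By Lemma 4, the divided difference is $O(b^{5n+5})$.

Favard's theorem [24] states that data whose consecutive $n$-th divided differences are bounded by $B$ have an interpolant whose $n$-th derivative is bounded by $C_nB$. For periodic data, averaging over periods makes the interpolant periodic. Truncating its Fourier series at degree $K$ causes an error $O(K^{2-n}b^{5n+5})$ in $C^1$. We adjust the constant so that the error vanishes at $0$. Since $n$ is arbitrary, for every $p$ there is an $S\in\mathcal T$ with
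$$|\partial_iu-S(\vartheta_i)|\le C_p\,t^{-p}\,|e^{i\vartheta_i}-1| .$$
On a path along which $P$ is constant, $\sum_i\dot\vartheta_iS(\vartheta_i)=0$. Hence $u$ changes by a negligible amount along such a path, provided its weighted length
$$\int\sum_i|\dot\vartheta_i|\,|e^{i\vartheta_i}-1|\,dr\tag{3.4}$$
is bounded by a power of $t$.

*Step 2: the value of $P$ can be adjusted.* Call a configuration *balanced* if $p_j=-2\pi js+O(sK^{-4})$ for $1\le j\le2K+1$. By Eq. (3.3), the spectra in the proposition are balanced. For a balanced configuration,
$$\frac1s\sum_i(1-\cos\vartheta_i)e^{-ij\vartheta_i}=2\pi\delta_{j0}+O(K^{-4}),\qquad|j|\le2K .\tag{3.5}$$
For $V\in\mathcal T$, deform the angles to $\vartheta_i^V=\vartheta_i+(1-\cos\vartheta_i)V(\vartheta_i)/s$. The derivative of $V\mapsto P(\vartheta^V)$ is the bilinear form
$$(\tilde V,S)\mapsto\frac1s\sum_i(1-\cos\vartheta_i)\,\tilde V(\vartheta_i)\,S(\vartheta_i^V).$$
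Use Eq. (3.5), $\|S\|_\infty\le CK^{1/2}\|S\|$ and Bernstein's inequality. They show that this derivative differs from the identity by $O(K^{-3}+K^{5/2}\|V\|/s)$, and that all higher derivatives are bounded.

Consequently, every $Q$ with $\|Q-P(\vartheta)\|\le sK^{-3}/2$ equals $P(\vartheta^V)$ for a unique $V=V(\vartheta,Q)$ of norm at most $sK^{-3}$. All derivatives of $V$ with respect to $Q$ are bounded. Since the form is nondegenerate, $\vartheta^V$ has more than $2K$ distinct angles.

*Step 3: definition of $\Psi$.* Fix a spectrum $y$ that satisfies the hypothesis, for example a long symmetric piece of the unit lattice. Put $\tilde\Psi(Q)=u(y^{V(y,Q)})$. By Lemma 4 and Eq. (3.5),
$$\|\nabla^n\tilde\Psi\|\le C_n(b^5K^{1/2})^n\le C_nK^n\qquad(n\geq1).$$

Let $Q$ be a representative of $P(x)$ with $|Q_0-P_0(y)|\le1$. Appendix B constructs a path from $x$ to $y^{V(y,Q)}$ with constant $P$ and with length (3.4) at most $s^C$. By Step 1, $u(x)-\tilde\Psi(Q)$ is negligible. We obtain $\Psi$ by summing over representatives with a smooth partition of unity in $Q_0$, and by cutting off the remaining components at a distance of order $sK^{-3}$. ∎

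### 3.3 Energy Average

Here and in Section 4 we take $s=K^{50}$ and put
$$\Lambda=sK^2,\qquad\omega=s^{-2/3},\qquad\mathcal D=\Big\{|z-is|\le\Big(1-\frac1{4K}\Big)|z+is|\Big\}.$$
The disc $\mathcal D$ lies in $\{\operatorname{Im}z\ge\eta_1,\ |z|\le8sK\}$, where $\eta_1=s/8K$. It contains the $s/3K$-neighborhood of $\mathcal C$. For a closed disc $\Omega$, let $\mathcal A(\Omega)$ be the space of functions continuous on $\Omega$ and holomorphic inside, with the supremum norm.

**Corollary 6.** *There is a real functional $G_0$ on $\mathcal A(\mathcal D)$ with $\|\nabla^nG_0\|\le C_nK\Lambda^n$ such that $u_s^{F^\flat}(x)-G_0(f_x)$ is negligible whenever $|f_x|\le\omega$ on $\mathcal D$.*

*Proof.* Apply Proposition 5 to $x-by$ and expand $\Psi=\sum_ne^{2\pi inP_0}\Psi_n(P^\perp)$, where $P^\perp=P-P_0$. We have
$$\frac{d}{dy}P_0(x-by)=-\frac b\pi\operatorname{Im}m_x(by+is)=-b\,(1+O(\omega)).$$
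By Eq. (3.3) and Cauchy's estimates, the higher $y$-derivatives of $P_0$ are bounded, and all $y$-derivatives of $\Psi_n(P^\perp(x-by))$ are $O(K)$. For $n\neq0$, each integration by parts in $y$ gains a factor $1/|n|b$. The sum of these terms is negligible.

The term $n=0$ defines $G_0$. The bounds follow because $P^\perp$ is an affine function of $f$ whose linear part has norm $O(sK)$. ∎

## 4 Diffusion of the Collective Variables

Section 4.1 gives the equation of motion of the Green function. In Section 4.2, we use it to carry the functional $G_0$ from the time $s$ to the time $t$.

### 4.1 Equation of Motion

Itô's formula gives, for $m=m_{X(r)}$,
$$dm=(mm'+qm'')\,dr-\sqrt{2/\beta}\sum_i\frac{dB_i}{(X_i-z)^2}.\tag{4.1}$$
The following local law is of the kind proved in Refs. [18, 19]. Appendix A contains the proof.

**Lemma 7.** *Let $B$ be sufficiently large, $\mu=m_x(w)$, $\operatorname{Im}\mu\ge1$ and $\operatorname{Im}w\le e^{\sqrt B}$. Put $z_r=w-r\mu$. With probability at least $1-e^{-B}$,*
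$$|m_{X(r)}(z_r)-\mu|\le B/\operatorname{Im}z_r\qquad\text{as long as }\operatorname{Im}z_r\ge B .$$

Suppose that $|f_x|\le\theta\le1$ on the disc of radius $\theta r$ around $z+i\pi r$. By Brouwer's theorem, this disc contains a point $w$ with $z_r=z$. The lemma then gives
$$|f_{X(r)}(z)|\le\theta+B/\operatorname{Im}z .\tag{4.2}$$
We will need this simultaneously for many $z$ and $r$. For that purpose we apply the lemma on a polynomially fine net of starting points $w$ and interpolate with the Schwarz-Pick lemma.

### 4.2 Perturbation Series

**Proposition 8.** *Fix $L$ and $\varepsilon>0$, and let $\delta$ be sufficiently small. There are an integer $J$, independent of $k$ and $F$, and functions $G_t$ of $A=(A_0,\dots,A_J)$ such that*
$$u_t^{F^\flat}(x)=G_t(A)+O(t^{-L})\qquad\text{if }|f_x|\le t^{-\varepsilon}\text{ on }B_t .$$
*For $|A|\le Ct^{-\varepsilon}$, they satisfy $\|\nabla^nG_t(A)\|\le C_nt^{\varepsilon(n+1)}$ for all $n\geq 0$.*

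*Proof.* We choose $\delta$ so that $s^2\le t^\varepsilon$, and we may assume $\varepsilon\le1/2$. Put $t_1=t-s$. We count time backward and use a moving frame:
$$f_\tau(z)=f_{X(t_1-\tau)}(z+i\pi\tau),\qquad0\le\tau\le t_1 .$$
Let $r_\tau=(\eta_1+\tau)/b$. For $0\le\nu\le1$, let $\mathcal D_{\tau,\nu}$ be the closed $\nu r_\tau$-neighborhood of $\mathcal D$.

Let $\mathcal G$ be the event that $|f_\tau|\le\omega$ on $\mathcal D_{\tau,1}$ for all $\tau$. By Eq. (4.2) with $B=b$, its complement has negligible probability. The Markov property and Corollary 6 give $u_t^{F^\flat}(x)=\mathbb E[1_{\mathcal G}G_0(f_0)]$ up to a negligible error.

*The Gaussian part.* Let $e_{y,\tau}(z)=(y-z-i\pi\tau)^{-2}$. With a space-time white noise $\xi$, put
$$\zeta_{\sigma,\tau}=\sqrt{2/\beta}\int_\sigma^\tau\!\!\int_{\mathbb R}e_{y,\tau'}\,\xi(dy\,d\tau'),\qquad S_{\sigma,\tau}G(f)=\mathbb E\,G(f+\zeta_{\sigma,\tau}).$$
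The variance of $\zeta_{\sigma,\tau}(z)$ is at most $C(\operatorname{Im}z+\sigma)^{-2}$. By Cauchy's formula, the supremum of $|\zeta_{\sigma,\tau}|$ on $\mathcal D_{\sigma,1}$ is $O(K^2/\eta_1)$ in every $L^p$, which is smaller than $\omega$.

*One step.* Let $G$ be a functional on $\mathcal A(\mathcal D_{\sigma,\nu})$. Apply Itô's formula to $(S_{\sigma,\tau}G)(f_\tau)$, stopped when the bound defining $\mathcal G$ first fails. The moving frame cancels the drift $i\pi f'$ in Eq. (4.1). Up to negligible errors,
$$\mathbb E[1_{\mathcal G}G(f_\sigma)]=(S_{\sigma,t_1}G)(f_{t_1})+\int_\sigma^{t_1}\mathbb E\big[1_{\mathcal G}(\mathcal V_\tau S_{\sigma,\tau}G)(f_\tau)\big]d\tau ,\tag{4.3}$$
where
$$\mathcal V_\tau G=\nabla G\cdot(ff'+qf'')+\frac1\beta\Big[\sum_ig(X_i)-\int_{\mathbb R}g(y)\,dy\Big],\qquad g(y)=\nabla^2G(e_{y,\tau},e_{y,\tau}).$$

The bracket is itself a functional of $f$. To see this, complexify the real bilinear form $\nabla^2G$. This extends $g$ holomorphically to the complement of the disc $\mathcal D_{\sigma,\nu}+i\pi\tau$ and its mirror image. There $|g|\le C\|\nabla^2G\|\operatorname{dist}^{-4}$, where dist is the distance to these two discs. By Cauchy's formula the bracket equals
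$$2\operatorname{Re}\frac1{2\pi i}\oint_{\partial\mathcal D_{\tau,\nu'}}g(z+i\pi\tau)\,f(z)\,dz\qquad\text{for any }\nu'>\nu .$$
The contour has length at most $K^3r_\tau$. Thus $\mathcal V_\tau G$ is a functional on $\mathcal A(\mathcal D_{\tau,\nu'})$.

*Iteration.* Say that $G$ has *weight* $w$ if, for some $j$ and all $n$,
$$\|\nabla^nG(f)\|\le C_n\,w\,\Lambda^n\,(1+\|f\|/\omega)^j .$$
The functional $G_0$ has weight $K$. The operators $S_{\sigma,\tau}$ preserve the weight. Since $\Lambda\omega\ge1$, Cauchy's estimates show that, for fixed $\nu'-\nu$, the operator $\mathcal V_\tau$ multiplies the weight by
$$\Omega(\tau)=\frac{\Lambda\omega^2}{r_\tau}+\frac{\Lambda\omega}{r_\tau^2}+\frac{K^3\Lambda^2\omega}{r_\tau^3}.$$
Our choice of parameters gives
$$\int_0^t\Omega(\tau)\,d\tau\le C\big(bK^2s^{-1/3}\log t+K^{10}s^{-2/3}\big)\le s^{-1/4}.$$
Iterate Eq. (4.3) $n_0$ times, increasing $\nu$ by $1/n_0$ at each step. The remainder is $O(Ks^{-n_0/4})$, which is $O(t^{-L})$ for large $n_0$. The other terms add up to a functional of weight $K$, evaluated at $f_{t_1}$.

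This functional involves $f_x$ only on $\mathcal D_{t_1,1}+i\pi t_1$, which lies within a distance $3t/b$ of $i\pi t$. Replacing $f_x$ by its Taylor polynomial of degree $J$ at $i\pi t$ costs $O(K\Lambda(3/b)^J)$. For large $J$ this is $O(t^{-L})$, and the resulting function of $A$ is $G_t$. ∎

## 5 Stationary Equations and the Coefficients

Proposition 8 says nothing about the dependence of $G_t$ on $t$. Since $G_t$ is the same for all initial spectra, we can measure it in the pure ensemble. Section 5.1 prepares this, Section 5.2 proves Theorem 2, and Section 5.3 proves Theorem 3.

### 5.1 Correlations in the Pure Ensemble

Put $\varphi(z)=t\,f(tz)$. In the pure ensemble all moments of $\varphi$ are bounded, locally uniformly on $\mathbb H$. Let $\mathcal P$ consist of finite sums of integrals of products of values $\varphi(z_i)$ and $\overline{\varphi(w_j)}$ against compactly supported measures. By Cauchy's formula, $\mathcal P$ contains derivatives and divided differences of $\varphi$. In particular it contains $tA_j=\varphi^{(j)}(i\pi)/j!$.

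Integration by parts with the vector field $\sum_i(x_i-z)^{-1}\partial_i$ gives, as $N\to\infty$, the loop equation
$$\big\langle G\,(2\pi if+f^2+2qf')(z)\big\rangle=\frac2\beta\Big\langle\sum_i\frac{\partial_iG}{x_i-z}\Big\rangle .$$
We take $G=FO$ with $O\in\mathcal P$, replace $z$ by $tz$, and expand $1/(x_i-tz)$ on the support of $\psi$. The result is
$$2\pi i\langle F\varphi(z)O\rangle=-\frac1t\big\langle F(\varphi^2+2q\varphi')(z)\,O\big\rangle-\frac2\beta\sum_{n\ge-1}\frac{\langle(\ell_nF)O\rangle}{t^{n+1}z^{n+2}}+\frac2\beta\langle F\,\mathsf D_zO\rangle .\tag{5.1}$$
The sum may be truncated with an error of the order of the first omitted term. The derivation $\mathsf D_z$ is defined by
$$\mathsf D_z\varphi(w)=-\frac1t\,\partial_w\frac{\varphi(z)-\varphi(w)}{z-w},\qquad \mathsf D_z\overline{\varphi(w)}=-\partial_{\bar w}\frac{2\pi i+t^{-1}\big(\varphi(z)-\overline{\varphi(w)}\big)}{z-\bar w}.$$

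**Lemma 9.** *For each $O\in\mathcal P$, the bracket $\langle FO\rangle$ has an asymptotic expansion $\sum_{n\geq0}t^{-n}\langle W_nF\rangle$, with $W_n\in\mathcal W$ independent of $k$ and $F$. This includes $F=1$. The bracket $\langle u_t^{F^\flat}O\rangle$ has an expansion of the same kind, independent of $b$ and $\chi$, up to an error $O((b/t)^L)$.*

*Proof.* Each term on the right of Eq. (5.1) either carries a factor $1/t$ or has lower degree in $\varphi$. The same holds for the conjugate equation. Induction on the order, and then on the degree, gives an expansion in brackets of words in the $\ell_n$, $n\ge-1$. We remove $\ell_{-1}$ by moving it to the left, using $[\ell_{-1},\ell_n]=(n+1)\ell_{n-1}$ and $\langle\ell_{-1}(\cdot)\rangle=0$.

For the second claim we use reversibility. In the construction of Section 2.2, the process $X(r)/\sqrt r$ is stationary and reversible in the time $\log r$. Since $(T+t)/T\to1$, this gives
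$$\langle u_t^{F^\flat}O\rangle=\big\langle F^\flat(X(T))\;O(X(T+t))\big\rangle .\tag{5.2}$$
By Eq. (4.1), in the time $r/t$ the field $\varphi$ has drift $i\pi\varphi'+t^{-1}(\varphi\varphi'+q\varphi'')$. Its covariations are $-(2/\beta)\partial_z\mathsf D_z\varphi(w)$ and $-(2/\beta)\partial_z\mathsf D_z\overline{\varphi(w)}$.

The generator therefore has the form $\mathcal L_0+t^{-1}\mathcal L_1$, where neither operator depends on $t$. The semigroup of $\mathcal L_0$ consists of upward shifts and Gaussian contractions. Both this semigroup and $\mathcal L_1$ preserve $\mathcal P$. Duhamel's formula and the moment bounds turn Eq. (5.2) into
$$\sum_{n<L}t^{-n}\langle F^\flat O_n\rangle+O(t^{-L}),$$
with $O_n\in\mathcal P$ independent of $t$.

Removing the cutoff from $F^\flat$ causes a negligible error. By translation invariance, the energy average can be moved onto $O_n$, where it shifts the arguments of $\varphi$ by $by/t$. The vanishing moments of $\chi$ give $\langle F^\flat O_n\rangle=\langle FO_n\rangle+O((b/t)^L)$. The first claim now applies. ∎

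For $F=1$, the leading order of Eq. (5.1) is Wick's rule with $\langle\varphi(z)\varphi(w)\rangle=0$ and
$$\langle\varphi(z)\overline{\varphi(w)}\rangle\to-\frac{2}{\beta(z-\bar w)^2}=\frac2\beta\int_0^\infty p\,e^{ip(z-\bar w)}dp .\tag{5.3}$$
Hence $(tA_0,\dots,tA_J)$ converges, with all its moments, to a nondegenerate complex Gaussian vector.

### 5.2 Expansion for a Single Spectrum

We prove Theorem 2. Put
$$d=\lceil(M+1)/\gamma\rceil,\qquad L=M+d+1,\qquad\varepsilon=1/(L+1),$$
and apply Proposition 8. Let $g_\kappa(t)$ be the Taylor coefficients of $G_t$ at $A=0$. They obey $|g_\kappa|\le Ct^{\varepsilon(|\kappa|+1)}$.

In the pure ensemble, the hypothesis of Proposition 8 fails with negligible probability, and $A=O(1/t)$ in every $L^p$. Therefore
$$u_t^{F^\flat}=\sum_{|\kappa|<L}t^{-|\kappa|}g_\kappa\,(tA)^\kappa+O(t^{1-L})\qquad\text{in }L^2 .$$
Pair this identity with the monomials $(tA)^{\kappa'}$, $|\kappa'|<L$. The result is a finite linear system for the numbers $t^{-|\kappa|}g_\kappa$.

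By Lemma 9, the Gram matrix of the system has an expansion in $1/t$. By Eq. (5.3), its leading term is positive definite. The other side of the system is also given by Lemma 9. Solving it yields
$$g_\kappa(t)=\sum_{n<L}t^{|\kappa|-n}\langle\tilde W_{\kappa,n}F\rangle+O(t^{|\kappa|+1-L}),\tag{5.4}$$
with $\tilde W_{\kappa,n}\in\mathcal W$ independent of $k$ and $F$.

For $|\kappa|\le d$, the error is $O(t^{-M})$. Also $g_\kappa=o(t)$, so the coefficients of all positive powers of $t$ vanish.

Finally, let $x$ satisfy the hypothesis of Theorem 2. Then $|A|\le Ct^{-\gamma}$, and the Taylor remainder of $G_t$ beyond degree $d$ is $O(t^{1-\gamma(d+1)})=O(t^{-M})$. Inserting Eq. (5.4) proves Eq. (2.8). ∎

The estimates are uniform for $\psi$ in bounded subsets of $C_c^\infty$. They remain valid when $b$ is changed by a bounded factor.

### 5.3 Translation Invariance

We prove Theorem 3, first for $a=0$.

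*Cutoff.* Apply Eq. (4.2) with $B=\sqrt\eta$, together with Eq. (2.3). For large $t$, all $\eta\ge\eta_0$ and every $p$,
$$\limsup_{N\to\infty}\mathbb P\big(|f_{X(t)}(i\eta)|>1/2\big)\le C_p\,\eta^{-p}.$$
The same bound therefore holds for the probability of finding more than $C\eta$ levels in a fixed interval. This proves tightness. Now truncate $F$ continuously when that interval contains more than $C\eta_0$ levels. Comparing both $F$ and $F_0$ with this bounded observable shows that $\mathbb E_\lambda F$ differs negligibly from the limit of $\mathbb E\,u_t^{F_0}(x^{(N)})$. All of this is uniform under translations.

*Energy average.* Use Proposition 5 with $s=t$. For small $\delta$, Eq. (2.3) shows that its hypothesis fails with negligible probability.

The variable $P(x^{(N)}-y)$ converges in law to a limit that does not depend on $y$. For $P^\perp$ this follows from Eq. (3.3). For $P_0$, write $\vartheta(h)=-2sh/(h^2+s^2)+O(|h|^{-3})$. The first term sums to $-2s\operatorname{Re}m(is)$. The remainder is continuous away from $h=0$, where the stationary limit almost surely has no level, so its sum converges as well.

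Thus translating $F_0$ changes the limiting expectation by a negligible amount, uniformly in the translation. We may replace $F_0$ by $F^\flat$. Averaging Eq. (2.8) over the initial spectrum gives Eq. (2.9).

*General $a$.* Add $n$ levels at the point $n/a'$ and let $n\to\infty$ at fixed $x$. Then $m_x$ becomes $m_x+a'$. The added levels spread over a distance $o(n)$ and exert the constant force $-a'$, so the other levels become $X(t)-a't$. We record this Galilean invariance as
$$u_t[m+a']=u_t[m(\cdot+a't)].\tag{5.5}$$
Take $a'=-a$, with $n$ growing sufficiently fast with $N$. This reduces the problem to $a=0$ up to a translation, which we have just shown to be irrelevant. ∎

## 6 From Poisson Regularity to Chaos

Section 6.1 proves the expansion (2.4), and Section 6.2 computes its first terms. Other initial conditions are considered in Section 6.3.

### 6.1 All Orders

In the Poisson case, a joint cumulant of $n\ge2$ of the variables $A_j,\bar A_j$ is an integral of a product of kernels over the real line. By scaling, it is a constant times $t^{1-n}$. The means vanish. Hence $\mathbb E[A^\kappa]$ is a polynomial in $1/t$, of size $O(t^{-\lceil|\kappa|/2\rceil})$.

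Theorem 3 now gives Eq. (2.4) for each $M$. The constant term is $\langle F\rangle$, as one sees by applying Theorem 3 to the pure ensemble. We take $W_j$ from the expansion with $M=j+1$. By uniqueness of asymptotic expansions, this choice serves for all larger $M$.

### 6.2 The First Two Orders

The limiting Poisson law and the pure ensemble are symmetric under reflection. We may therefore assume that $\psi$ is even.

The pairings in Lemma 9 determine the coefficients in Eq. (2.8) with $n+|\kappa|<M$ uniquely. As $M\to\infty$, they define a formal series
$$U=\sum_{n\geq0}t^{-n}U_n(A),$$
with finitely many terms for each value of $n+|\kappa|$.

Three exact properties of $u_t$ pass to $U$:

1. the backward equation $\partial_tU=\mathcal LU$, where $\mathcal L$ is the generator of Eq. (4.1);
2. Galilean invariance, Eq. (5.5);
3. dilation covariance, $u_t^F(x/\rho)=u_{\rho^2t}^{F(\cdot/\rho)}(x)$.

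To see this, sample $x$ from the pure ensemble and insert Eq. (2.8) on both sides of the exact identity. For the first property, use the Markov property over one unit of time and Itô's formula. For the other two, take $a'$ and $\rho-1$ to be fixed multiples of $1/t$. The resulting changes of the cutoff have a negligible effect. If an identity failed for $U$, its leading discrepancy would be a nonzero polynomial in $tA$ that tends to zero in probability. This contradicts the nondegenerate Gaussian limit (5.3).

Split $\mathcal L$ into the transport term $mm'$, the viscous term $qm''$, and the noise term. On $t^{-n}U_n(A)$, the time derivative and the transport term raise the power of $1/t$ by one. The viscous term raises it by two, and the noise term by three.

Let $m_t$ solve the transport equation $\partial_tm_t=m_tm_t'$. Then $m_t(z)=m(w)$ with $w=z+t\,m(w)$. Put $\mu_j=m_t^{(j)}(0)$. The quantities $\mu_0-i\pi$ and $t^j\mu_j/j!$ agree with $A_0$ and $A_j$ to first order, so they can serve as new formal variables. In these variables, $\partial_t$ minus the transport term is the $t$-derivative at fixed $\mu_j$.

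It follows that $U_0=g(\mu_0)$ for some series $g$. At the next order, the solutions of the homogeneous equation are $\operatorname{Re}(C(\mu_0)\mu_1)$. A particular solution comes from the first viscous correction $q\nu$ to $\mu_0$, where
$$\nu=\partial_z\log\partial_zw\,\big|_{z=0}=\frac{t\,m''(w)}{(1-t\,m'(w))^2}.$$
Indeed, $\upsilon=\partial_z\log\partial_zw$ satisfies $\partial_t\upsilon=(m_t\upsilon)'+m_t''$. Thus
$$U=g(\mu_0+q\nu)+\operatorname{Re}\big(C(\mu_0)\mu_1\big)+t^{-2}\tilde U_2(A)+\cdots .\tag{6.1}$$

Galilean invariance shows that $g$ and $C$ do not depend on $\operatorname{Re}\mu_0$. Dilation covariance gives
$$g^F(\rho\mu)=g^{F(\cdot/\rho)}(\mu),\qquad\rho^2C^F(\rho\mu)=C^{F(\cdot/\rho)}(\mu).$$
Since $g^F(i\pi)=\langle F\rangle$, we find $g(\mu)=\Phi(\operatorname{Im}\mu/\pi)$. Appendix C shows that $C^F(i\pi)=0$ for every even $\psi$. Hence $C=0$.

Next we average Eq. (6.1) in the pure ensemble, where the result must be $\Phi(1)$. By Eq. (5.3), the variance of $\operatorname{Im}A_0/\pi$ is $c^2/\beta$ to leading order. Hence $t^{-2}\tilde U_2(0)=-c^2\Phi''/2\beta$. In the Poisson case we therefore have
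$$\mathbb E_\lambda F=\mathbb E\,\Phi(1+\Delta)-\frac{c^2}{2\beta}\Phi''+O(t^{-3}),\qquad\Delta=\frac1\pi\operatorname{Im}(\mu_0+q\nu)-1,\tag{6.2}$$
where the expectation is taken term by term. Appendix D gives, up to $O(t^{-3})$,
$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2=c+\Big(\frac32-\frac2\beta\Big)c^2,\qquad\mathbb E\Delta^3=-\frac32c^2,\qquad\mathbb E\Delta^4=3c^2 .\tag{6.3}$$
Higher moments are $O(t^{-3})$. This proves Eq. (2.5) and completes the proof of Theorem 1. ∎

For the two level function, put $Y(r)=r^2X_2^\beta(r)$. In the sense of distributions,
$$X_2(r,\lambda)=X_2^\beta(r)+\frac c2\,Y''+c^2\Big[\frac34\Big(1-\frac2\beta\Big)Y''-\frac r4Y'''+\frac{r^2}8Y''''\Big]+O(\lambda^{-6}).\tag{6.4}$$
For $\beta=1$ and $\beta=4$, the function $Y$ is known in closed form, so this is explicit. For $\beta=2$, the correction is
$$2c\sin^2\pi r+c^2\pi r\,(\pi r\cos2\pi r-\sin2\pi r),$$
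in agreement with the large $\lambda$ expansion of the exact form factor of Ref. [7].

### 6.3 Other Initial Conditions

Let the initial spectrum be a superposition of independent pure spectra with indices $\beta_1,\dots,\beta_n$ and total density one. This includes the breaking of time reversal invariance and of a quantum number. By Lemma 9 with $F=1$, all moments $\mathbb E[A^\kappa]$ have expansions in $1/t$. Theorem 3 thus gives a complete expansion in $1/\lambda^2$. By Eq. (6.1), it begins with
$$\mathbb E_\lambda F=\langle F\rangle+\frac{\Phi''}{2\pi^4\lambda^4}\Big(\sum_j\frac1{\beta_j}-\frac1\beta\Big)+O(\lambda^{-6}).\tag{6.5}$$
For the transition from $\beta_1=1$ to $\beta=2$, the correction to $X_2$ is $\sin^2(\pi r)/\pi^4\lambda^4$, as the formula of Pandey and Mehta [25] requires.

For a periodic spectrum of unit density with a uniform random shift, the $A_j$ are exponentially small in $t$. All such spectra, including that of the harmonic oscillator, therefore have the same expansion to all orders. It begins with Eq. (6.5), with an empty sum over $j$.

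## 7 Summary and Discussion

We obtained the complete large $\lambda$ expansion of the correlation functions for the transition from Poisson to Gaussian statistics, for every $\beta>0$. More generally, after a short energy average, a nearly flat initial spectrum enters any given order only through finitely many derivatives of its Green function at one complex energy. The observable enters only through the numbers $\langle WF\rangle$ with $W\in\mathcal W$. The operators are determined by a finite recursion, namely Eq. (5.1), Duhamel's formula and the inversion of a Gram matrix.

The first two orders have a simple meaning. They describe a pure ensemble whose density fluctuates with variance $c+(3/2-3/\beta)c^2$ and third cumulant $-3c^2/2$. The symmetry class first affects these fluctuations at order $\lambda^{-4}$.

The series is asymptotic, and we make no claim about its convergence. The test functions are smooth and fixed, so we have not treated energy differences that grow with $\lambda$, or the nearest neighbor spacing distribution. For a single spectrum, the energy average also removes the oscillating terms $\Psi_n$, $n\ne0$, of Section 3.3. Their expansion is not derived here.

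## Appendix

Appendix A proves the local law, and Appendix B constructs the path needed in Section 3.2. The linear response is computed in Appendix C, and the Poisson moments in Appendix D.

## A Local Law

Put $\eta=\operatorname{Im}z_r$ and $Z=\eta\,(m_{X(r)}(z_r)-\mu)$. Stop when $|Z|=B$ or $\eta=B$. Until then, $\operatorname{Im}m\le\operatorname{Im}\mu+B/\eta\le2\operatorname{Im}\mu$. Equation (4.1) gives
$$dZ=Z\Big(m'-\frac{\operatorname{Im}\mu}\eta\Big)dr+q\,\eta\,m''dr+\text{martingale}.$$
We have $|m'|\le\operatorname{Im}m/\eta$, $|m''|\le2\operatorname{Im}m/\eta^2$ and $\sum_i|X_i-z_r|^{-4}\le\operatorname{Im}m/\eta^3$. Therefore $\hat Z=\sqrt{1+|Z|^2}$ satisfies
$$d\hat Z\le\hat Z\,\frac B{\eta^2}\,dr+C\,\frac{\operatorname{Im}\mu}\eta\,dr+d\mathcal M ,$$
where $\mathcal M$ is a real martingale whose quadratic variation grows at a rate of at most $C\operatorname{Im}\mu/\eta$.

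Since $d\eta=-\operatorname{Im}\mu\,dr$, we have $\int B\eta^{-2}dr\le1$ and $\int\operatorname{Im}\mu\,\eta^{-1}dr\le\sqrt B$. Gronwall's inequality gives
$$\sup\hat Z\le e\,\big(1+C\sqrt B+\sup|\mathcal M|\big).$$
Finally, $\mathbb P(\sup|\mathcal M|\ge B/4)\le2\exp(-B^{3/2}/C)$. For large $B$, this proves Lemma 7.

## B A Path with Constant Collective Variables

Take the angles of $x$ and $y$ in $(-\pi,\pi]$. The bound on $p_1$ gives $\sum\vartheta_i^2\le Cs$ and $|\sum\vartheta_i|\le Cs$.

Order each spectrum on the real line and divide it into $n=\lfloor\sqrt s\rfloor$ classes according to the index modulo $n$. The classes interlace. Hence the sums over two classes of a function vanishing at $\pm\infty$ differ by at most its total variation. Each class therefore carries the fraction $1/n$ of $\sum\vartheta_i$ and of $\sum\vartheta_i^2$ up to $O(1)$, and the fraction $1/n$ of $p_j$ up to $O(j)$.

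The path has $n$ stages. In the $l$-th stage, multiply the angles in the $l$-th class of $x$ by $1-r$, and those in the $l$-th class of $y$ by $r$, for $0\le r\le1$. The two moving classes contribute $O(j^2\sqrt s)$ to $p_j$. The other classes contribute a convex combination of $p_j(x)$ and $p_j(y)$, up to $O(j\sqrt s)$. Thus the configuration stays balanced.

Add one further angle that moves from $0$ to a multiple of $2\pi$, in such a way that the sum of all angles varies linearly along the path. It changes each $p_j$ by at most $2$. Choose the multiple so that the final value of $P$ is $P(y)+P(x)-Q$. The sum of the angles then changes by at most $2\pi$.

Along this path $\vartheta(r)$, we have $\|P(\vartheta(r))-P(x)\|=O(sK^{-4})$. We can therefore deform it with $V(r)=V(\vartheta(r),P(x))$. The deformed path has constant $P$ and leads from $x$ to $y^{V(y,Q)}$.

It remains to bound the length (3.4). For the undeformed path it is at most $s^C$, by the bounds on $\sum\vartheta_i$ and $\sum\vartheta_i^2$. At fixed $V$, the $r$-derivative of $(P,S)$ is $\sum_i\dot\vartheta_ig(\vartheta_i)$, where $g$ is periodic with Lipschitz norm at most $K^C\|S\|$. Since $\sum_i\dot\vartheta_i$ is bounded, subtracting $g(0)$ shows that $\|\dot V\|\le s^C$.

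The deformation changes $|\dot\vartheta_i|$ and $|e^{i\vartheta_i}-1|$ by bounded factors. It also adds the velocities $(1-\cos\vartheta_i)\dot V(\vartheta_i)/s$, whose absolute values sum to at most $s^C$ by Eq. (3.5). This gives the required bound.

## C Linear Response

Let $\psi$ be even, so that $\langle\ell_1F\rangle=0$. Note also that $\langle\ell_0F\rangle=-\Phi'$ and $\langle\ell_0\ell_{-1}F\rangle=0$.

By stationarity, $\langle\varphi\rangle=\langle\varphi\varphi\rangle=0$. Equation (5.1) shows that moments of odd degree, with or without $F$, are $O(1/t)$. It also gives $\langle F\varphi(z)\varphi(w)\rangle=O(t^{-2})$. Define, to first order in $1/t$,
$$\mathcal Y(z)=-\frac2\beta\Big(2\pi i+\frac{2q}t\partial_z\Big)^{-1}z^{-2}.$$
Two further applications of Eq. (5.1) give
$$\langle\varphi(z)\overline{\varphi(w)}\rangle=2\pi i\,\mathcal Y(z-\bar w)+O(t^{-2}),\qquad\langle F\varphi(z)\rangle=-\frac{\Phi'}t\,\mathcal Y(z)+O(t^{-3}).$$

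We now evaluate $\langle U\varphi(z)\rangle$ in two ways. First use Eq. (5.2) and Duhamel's formula. The nonlinear drift contributes $O(t^{-3})$, and we obtain
$$-\frac{\Phi'}t\Big(1+\frac qt\partial_z^2\Big)\mathcal Y(z+i\pi)+O(t^{-3}).\tag{C.1}$$
Second, use Eq. (6.1). Up to $O(t^{-3})$, only its linear part contributes, which is
$$\frac{\Phi'}{\pi t}\operatorname{Im}\Big(\varphi+\frac qt\varphi''\Big)(i\pi)+\frac1{t^2}\operatorname{Re}\big(C(i\pi)\,\varphi'(i\pi)\big).$$
Its first term reproduces Eq. (C.1). Its second term contributes a nonzero multiple of $t^{-2}\,\overline{C(i\pi)}\,\mathcal Y'(z+i\pi)$. Hence $C(i\pi)=0$.

## D Poisson Moments

Write $\Delta=\operatorname{Im}Z/\pi$, where
$$Z=f+t\,ff'+\frac{t^2}6(f^3)''+q\,t\,f''+\cdots ,$$
evaluated at $i\pi t$. The omitted terms do not contribute through order $t^{-2}$. Cumulants that involve only $f$ and its derivatives, and no conjugates, vanish by contour integration. Hence $\mathbb EZ^n=0$ for $n\geq1$, and
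$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2=\frac{\mathbb E|Z|^2}{2\pi^2},\qquad\mathbb E\Delta^3=\frac3{4\pi^3}\operatorname{Im}\mathbb E[Z^2\bar Z].$$
The basic cumulants are
$$\mathbb E f(z)\overline{f(w)}=\frac{2\pi i}{z-\bar w},\qquad\mathbb E f(z_1)f(z_2)\overline{f(w)}=\frac{-2\pi i}{(z_1-\bar w)(z_2-\bar w)} .$$
At $i\pi t$ they give
$$\mathbb E|f|^2=\frac1t,\qquad\mathbb Ef'\bar f=\mathbb Ef^2\bar f=\frac i{2\pi t^2},\qquad\mathbb E|f'|^2=-\mathbb Ef''\bar f=\frac1{2\pi^2t^3},\qquad\mathbb Eff'\bar f=-\frac1{4\pi^2t^3}.$$

In $\mathbb E|Z|^2$, the three terms $2\operatorname{Re}\mathbb E[tff'\bar f]$, $\mathbb E|tff'|^2$ and $2q\operatorname{Re}\mathbb E[tf''\bar f]$ contribute at order $t^{-2}$. Up to $O(t^{-3})$,
$$\mathbb E|Z|^2=\frac1t+\frac1{\pi^2t^2}\Big(-\frac12+\frac34-q\Big),\qquad\mathbb E[Z^2\bar Z]=\mathbb Ef^2\bar f+2t\,\mathbb E|f|^2\,\mathbb E f\bar{f'}=-\frac i{2\pi t^2}.$$
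The fourth moment is Gaussian to leading order. With $c=1/2\pi^2t$, these formulae give Eq. (6.3).
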